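# A cascade of transitions in the order parameter of random languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Random Language Model with unnormalized lognormal deep weights and a normalized surface layer. Sentences are first made long, and the number $N$ of hidden symbols is then sent to infinity at fixed $x=\tilde\epsilon_d\log N$. In this limit we determine rigorously how far De Giuli's replica-symmetric formula for the order parameter extends. For the grammar average, it is asymptotically exact when $x>(4+\sqrt7)/8$, and too small by a power of $N$ immediately below. For a typical grammar, it is asymptotically exact when $x>1/3$, and too large by a power of $N$ when $x<1/3$. We find the true exponent of the average for all $x>0$, and that of a typical grammar for all $x>1/8$. The latter has infinitely many kinks, which accumulate at $x=1/8$.

&nbsp;

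A weighted context-free grammar produces structured text only if it prefers some of its rules to others. The Random Language Model (RLM) [1] is an ensemble of such grammars in which a temperature $\tilde\epsilon_d$ sets the spread of the weights, and an order parameter $Q_2$ measures how unevenly the rules are used. In [2], De Giuli obtained the replica-symmetric value

$$Q_{RS}=\frac{N^2-1}{N}\left(e^{1/(2\tilde\epsilon_d)}-1\right).\tag{1}$$

He found agreement with simulations for $x=\tilde\epsilon_d\log N\gtrsim1$, and took the disagreement at lower temperature as evidence of broken replica symmetry. A corrigendum [3] notes that the calculation also neglects the flow of information from the leaves to the root.

Several works have since examined the phases of the model. Nakaishi and Hukushima [4] reduced the order parameter of the normalized model to a Perron eigenvector, and found no singularity at finite $N$. Giorlandino, De Giuli and Goldt [5] and De Giuli [6] studied the limit $N\to\infty$ at fixed $x$. Using the Random Energy Model [7] and a semi-annealed approximation, they found changes in symbol statistics at $x=1$ and $x=1/2$, and freezing at $x=1/8$. To our knowledge, none of these works determines the range of validity of (1), or what replaces it.

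Here we do so for long sentences in the weighted model of [2], without replicas and with both directions of information flow retained. Two mechanisms limit (1). The grammar average is taken over at $x\approx0.8307$ by rare grammars containing one strong recursive rule $a\to ab$. A typical grammar follows (1) down to $x=1/3$. Between $1/3$ and $1/8$ its exponent is set by a *phrase*, a small tree of $k$ exceptionally heavy rules, and $k$ passes through every positive integer as the temperature is lowered.

## 1. Partition functions

Each rule $r=(a,b,c)$, meaning $a\to bc$, has a weight $M_r$. The $\log M_r$ are independent, identically distributed Gaussians of variance $1/(2\tilde\epsilon_d)=u\log N$, where

$$u=\frac1{2x}.$$

A common factor in the weights has no effect on texts of fixed size, so we choose $\mathbb EM_r=N^{-2}$. Then

$$\mathbb EM_r^p=N^{-2+\psi(p)},\qquad \psi(p)=(p-1)(up/2-2),\tag{2}$$

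$$\mathbb P(M_r\ge N^\theta)=N^{-(\theta+2+u/2)^2/(2u)+o(1)}\qquad(\theta>-2-u/2).\tag{3}$$

We assume that the emission weights of each hidden symbol sum to one. This includes the limit $\tilde\epsilon_s\to\infty$, used in [2] to isolate deep structure.

Let $Z_\ell(a)$ be the sum, over plane binary trees with $\ell$ leaves and over their labellings with root $a$, of the product of $M_r$ over the branchings. Up to a factor independent of $M$, a text of $m$ sentences and total length $\ell$ has the partition function

$$\mathbb Z(m,\ell)=\sum_{\ell_1+\dots+\ell_m=\ell}\ \prod_iZ_{\ell_i}(1).$$

We let $\ell\to\infty$ with $m/\ell\to0$, at fixed $N$.

We have $Z_{\ell+\ell'}(a)\ge M_{aaa}Z_\ell(a)Z_{\ell'}(a)$ and $Z_{\ell+1}(a)\ge M_{abb}Z_\ell(b)$, and $Z_\ell$ grows at most exponentially. By Fekete's lemma,

$$f(M)=\lim_{\ell\to\infty}\ell^{-1}\log Z_\ell(a)$$

exists and does not depend on $a$. It is also the limit of $\ell^{-1}\log\mathbb Z$, because for every $0<z<e^{-f}$

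$$Z_{\ell-m+1}(1)\le\mathbb Z(m,\ell)\le z^{-\ell}\Big(\sum_nZ_n(1)z^n\Big)^m.$$

The functions $\ell^{-1}\log\mathbb Z$ are convex in $\log M$. Hence $f$ is differentiable for almost every grammar, and there the derivatives converge. The mean fraction of branchings that use the rule $r$ therefore tends to

$$\pi_r=\frac{\partial f}{\partial\log M_r},\qquad \pi_r\ge0,\qquad\sum_r\pi_r=1.\tag{4}$$

## 2. Order parameter

With $\pi_a=\sum_{b,c}\pi_{abc}$, the order parameter of [2] is

$$Q_2=\mathbb EQ,\qquad Q=\sum_{a,b,c}(N^2\pi_{abc}-\pi_a)^2.$$

Since $\pi$ is a probability vector,

$$\sum_r(N^2\pi_r-1)_+^2\le Q\le N^4\sum_r\pi_r^2\le N^4.\tag{5}$$

From now on $N\to\infty$ at fixed $x$, so that $Q_{RS}\sim N^{1+1/(2x)}$. Define

$$t_k=\sqrt{\frac{k(2k+1)}{x}}-k\Big(2+\frac1{4x}\Big),\qquad t_*=\sup_{k\ge1}t_k,\qquad I=\frac{(8x-1)^2}{16x}=\frac{(4-u)^2}{8u}.$$

Both theorems concern the model and order of limits of Section 1.

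**Theorem 1 (typical grammars).**

(a) *If $x>1/3$, then $Q/Q_{RS}\to1$ in probability.*

(b) *If $1/8<x\le1/3$, then $\log Q/\log N\to2+2t_*$ in probability. For $x<1/3$ this is strictly less than $1+1/(2x)$.*

(c) *Put $d_k=\sqrt{(k+1)(2k+3)}-\sqrt{k(2k+1)}$, $x_0=1/3$, and*

$$x_k=\tfrac1{16}\Big(d_k+\sqrt{d_k^2-2}\Big)^2\qquad(k\ge1).$$

*The $x_k$ decrease strictly to $1/8$, and $t_*=t_k$ on $[x_k,x_{k-1}]$. The derivative of $t_*$ jumps at each $x_k$ with $k\ge1$.*

The first kinks are $x_1\approx0.1688$, $x_2\approx0.1505$ and $x_3\approx0.1430$. For $x\le1/8$, formula (1) exceeds the bound (5) by a power of $N$, so it fails for every grammar.

**Theorem 2 (grammar average).** *Let $x_*=(4+\sqrt7)/8$.*

(a) *If $x>x_*$, then $Q_2/Q_{RS}\to1$.*

(b) *If $1/8<x\le x_*$, then $Q_2=N^{4-I+o(1)}$. This exceeds $Q_{RS}$ by a power of $N$ when $(4-\sqrt7)/8<x<x_*$.*

(c) *If $0<x\le1/8$, then $Q_2=N^{4+o(1)}$.*

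In particular, $Q$ is not self-averaging for $1/3<x<x_*$. There (1) describes a typical grammar, but not the average that defines $Q_2$.

Until Section 5.3 we assume $0<u<4$, that is, $x>1/8$. Then $\psi$ is negative on $(1,4/u)$, and takes its minimum $-I$ at $p_0=\frac12+\frac2u>1$. Moreover

$$t_k=\min_{p>0}\frac{1+k\psi(p)}p,\qquad\text{attained at }\ p_k=\sqrt{\frac{4k+2}{uk}}>1.\tag{6}$$

The choices $p=4/u$ and $p=p_0$ give

$$t_k\le u/4,\qquad t_k\le(1-kI)/p_0.\tag{7}$$

Constants below may depend on any fixed parameter, but never on $N$ or on the grammar.

## 3. Repeated rules

A derivation can use the same rule many times, so its weight is not a product of independent factors. We control this with one combinatorial inequality, (10) below, together with a cap on the weight of small sets of rules.

Call $r$ *heavy* if $M_r>N^{-\delta}$, where $\delta=(4-u)/8$, and put $X_r=M_r+N^{-2}$. From (2),

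$$\mathbb EX_r^p\le2^pN^{-2+\psi(p)}\quad(p\ge1),\qquad \mathbb E[X_r;\ r\text{ heavy}]\le2N^{-2-I/2}.\tag{8}$$

The second bound uses $\mathbb E[M_r;\ r\text{ heavy}]\le N^{\delta(p_0-1)}\mathbb EM_r^{p_0}=N^{-2-I/2}$.

For a set $E$ of rules, let $V(E)$ be the set of symbols that occur in it, and write

$$\chi(E)=|V(E)|-2|E|,\qquad X(E)=\prod_{r\in E}X_r.$$

Two rules are adjacent if they share a symbol. The quantity $\chi$ is additive over connected components, and it cannot increase when a rule adjacent to the set is added. Thus a connected set $E$ satisfies $\chi(E)\le\chi(E')$ for every nonempty $E'\subset E$. In particular $\chi(E)\le1$.

Given $0<\gamma<1$, $0<\kappa\le I/2$ and an integer $D$, let $\mathcal C$ be the event that

$$X(E)\le N^{\gamma\chi(E)-\kappa|E|}\qquad\text{whenever }|E|\le D.\tag{9}$$

**Lemma 1.**

(i) *If $\gamma=1/p_0$ and $\kappa<I/p_0$, then $\mathbb P(\mathcal C^c)=O(N^{-I+p_0\kappa})$.*

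(ii) *If $\max(t_*,0)<\gamma<1$, there is a $\kappa$ such that $\mathbb P(\mathcal C^c)\to0$ for every fixed $D$.*

*Proof.* It suffices to check (9) on connected sets. Put

$$\omega(\chi,k,p)=\chi(1-p\gamma)+k\psi(p).$$

There are $O(N^{\chi+2k})$ connected sets with $k$ rules and a given $\chi$. By (8) and Markov's inequality, the probability that one of them violates (9) is $O(N^{\omega+p\kappa k})$, for any $p\ge1$.

For (i), take $p=p_0$. The exponent is then $-k(I-p_0\kappa)$.

For (ii) with $\chi\le0$, fix $1<p<\min(1/\gamma,4/u)$. The exponent is negative once $\kappa<-\psi(p)/p$. With $\chi=1$, take $p=p_k$, which gives the exponent $p_k(t_k+\kappa k-\gamma)$. By (7), a single small $\kappa$ makes this negative for all $k$. ∎

Now consider a labelled forest of $q$ binary trees, each with at least one branching. If it has $n$ branchings in all, it has $2n+q$ sites. Let $n_r$ be the number of uses of $r$, and define the *layers*

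$$E_j=\{r:n_r\ge j\},\qquad\chi_j=\chi(E_j).$$

We claim that

$$\sum_{j\ge1}\chi_j\le q.\tag{10}$$

Indeed, $\sum_j|E_j|=n$ and $\sum_j|V(E_j)|=\sum_a\max_{r\ni a}n_r$. If $r$ contains $a$ in a given position, its $n_r$ uses have $n_r$ different sites in that position. So $\max_{r\ni a}n_r$ is at most the number of sites labelled $a$. Summing over $a$ gives $2n+q$, which proves (10).

The forest's weight $\prod_rX_r^{n_r}$ equals $\prod_jX(E_j)$. We will average over the first one or two layers, and bound the rest by (9) and (10).

A *diagram* $\tau$ is a plane binary tree with $k\ge1$ branchings, of which $h\ge0$ are flagged. A labelling has weight $\prod_r X_r^{n_r}$ if every flagged branching carries a heavy rule, and weight zero otherwise. Let $W(\tau)$ be the sum of the weights of all labellings. For a branching $v$, let $Y_r(\tau,v)$ be the part of this sum in which $v$ carries $r$. We write $\|\cdot\|_2$ for the Euclidean norm of an array indexed by rules.

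**Lemma 2.** *If $q$ is a positive integer and $D\ge qk$, then $\mathbb E[W(\tau)^q;\mathcal C]=O(N^{q(1-\kappa h)})$.*

*Proof.* Expand $W^q$ over the labellings of $q$ copies of $\tau$. Group these by their *pattern*, the partition of the sites into classes with equal labels. There are finitely many patterns, and each has at most $N^{\chi_1+2|E_1|}$ labellings.

Suppose that the flagged branchings carry $h'$ distinct rules. Then $qh-h'\le qk-|E_1|$. Bound the layers $j\ge2$ by (9) and (10), and average the first by (8). The pattern contributes at most a constant times $N$ to the power

$$\chi_1-h'I/2+\gamma(q-\chi_1)-\kappa(qk-|E_1|).$$

Since $E_1$ has at most $q$ components, $\chi_1\le q$. With $\gamma<1$ and $\kappa\le I/2$, the power is at most $q-\kappa qh$. ∎

**Lemma 3.** *Let $D\ge2k$ and $\Lambda=\mathbb E[\|Y(\tau,v)\|_2^2;\mathcal C]$.*

(i) *If $u<2$, $\gamma\le1/2$, and a branching other than $v$ is flagged, then $\Lambda=o(N^{u-1})$.*

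(ii) *If $u\ge4/3$ and $\gamma=1/p_0$, then $\Lambda=O(N^{2-I})$.*

(iii) *If $u\ge3/2$ and $\gamma>t_*$, then $\Lambda=O(N^{2\gamma})$.*

*Proof.* Expand over labellings of two copies of $\tau$ in which the two copies of $v$ carry the same rule. Then $E_1$ is connected and $E_2$ is nonempty, so $\chi_1\le\min(1,\chi_2)$.

Fix a pattern, and let $h''$ be the number of rules of $E_1\setminus E_2$ that sit at flagged branchings. Bound the layers $j\ge3$ by (9) and (10), and average over $E_1\setminus E_2$. The pattern contributes at most

$$C\,N^{\chi_1+\gamma(2-\chi_1-\chi_2)-g}\cdot N^{2|E_2|}\,\mathbb E[X(E_2)^2;\mathcal C_2],\qquad g=\frac{h''I}2+\kappa\sum_{j\ge3}|E_j|.\tag{11}$$

Here $\mathcal C_2$ is the event that $X(E)\le N^{\gamma\chi(E)}$ for each component $E$ of $E_2$.

For (i), drop $\mathcal C_2$ and use $\psi(2)=u-2$. Since

$$\chi_1+\gamma(2-\chi_1-\chi_2)\le2\gamma+(1-2\gamma)\chi_1\le1,$$

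the exponent in (11) is at most $u-1-(2-u)(|E_2|-1)-g$. Consider the rule at a flagged branching other than $v$. If it is used once, then $h''\ge1$. If it is repeated and differs from the rule at $v$, then $|E_2|\ge2$. If it equals the rule at $v$, then $E_3\neq\emptyset$. In each case the exponent is strictly below $u-1$.

For the other parts, take a component $E$ of $E_2$ and any $p\in[1,2]$. Writing $X^2=X^{2-p}X^p$ gives

$$N^{2|E|}\,\mathbb E\big[X(E)^2;\ X(E)\le N^{\gamma\chi(E)}\big]\le CN^{(2\gamma-1)\chi(E)+\omega(\chi(E),|E|,p)}.$$

The components are independent, so the exponent in (11) is at most

$$2\gamma+(1-\gamma)(\chi_1-\chi_2)+\sum_E\omega\ \le\ 2\gamma+\sum_E\omega.$$

In (ii) take $p=p_0\le2$, so that each $\omega\le-I$. In (iii) take $p=1$ if $\chi(E)\le0$, and $p=p_{|E|}\le2$ if $\chi(E)=1$. Then each $\omega\le0$. ∎

## 4. Diagrammatic expansion

We next solve the saddle-point equations of [2] by expanding around the uniform grammar. Individual weights can be as large as a power of $N$, so the perturbation is not small. Nevertheless, the expansion converges.

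**Proposition 4.** *Fix $u<4$, $\gamma$ and $\kappa$. For $D$ large enough there is an event $\mathcal R\subset\mathcal C$, with $\mathbb P(\mathcal C\setminus\mathcal R)=O(N^{-I-1})$, on which the following hold uniformly for large $N$.*

(a) *$f=\log4+o(1)$.*

(b) *For every rule $r$,*

$$|N\pi_r-M_r|\le o(1)M_r+C\sum_{(\tau,v)}Y_r(\tau,v).$$

*The sum is over a fixed finite family of diagrams with at most $D/2$ branchings, each having a flagged branching other than $v$.*

(c) *For a constant $c_0>0$, we have $N\pi_{abc}\ge c_0M_{abc}L_bL_c$, where $L$ is a positive solution of $L_a=e^{-f}+\sum_{b,c}M_{abc}L_bL_c$.*

The rest of this section is the proof. For a tensor $F$, write $F(y,w)_a=\sum_{b,c}F_{abc}y_bw_c$. Norms of multilinear maps refer to the maximum norm on vectors. Let $A$ be the heavy part of $M$, and put

$$B=M-A,\qquad G=B-N^{-2},\qquad F=M-N^{-2}=G+A.$$

Appendix A shows that for every small enough $\eta>0$ the following properties hold, except with a probability smaller than every power of $N$.

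- **(L1)** The sum of $G$ over any two indices, with the third fixed, is at most $N^{-\eta}$ in modulus. Hence the same sum of $|G|$ is at most $3$.
- **(L2)** Let $i\ne j$ be index positions, and let $S$ be a set of at most $N^{1-3\eta}$ symbols. Then at most $|S|N^{-\eta}$ symbols $a$ have $\sum_{r:\,r_i=a,\ r_j\in S}B_r>N^{-\eta}$.
- **(L3)** Any composition of $n_0=\lceil1/\eta\rceil$ maps, each of the form $G(\cdot,w)$ or $G(w,\cdot)$ with $\|w\|_\infty\le1$, has norm $O(N^{-\eta})$.

Fix such an $\eta<\kappa/6$, and then an integer $K$ with

$$\frac{\log_2K-6/\kappa}{1+6/\kappa}\ge n_0\Big\lceil\frac{2+6/\kappa}\eta\Big\rceil.\tag{12}$$

Take an integer $q\ge2(I+1)/\kappa$, and $D\ge\max(10Kq,\,60K+2)$. Let $\mathcal R$ be the event that $\mathcal C$ and (L1)–(L3) hold, and that

$$W(\tau)\le N^{1-\kappa h/2}\qquad\text{for all diagrams with }h\ge1,\ k\le10K.\tag{13}$$

Lemma 2 and Markov's inequality give the stated bound on $\mathbb P(\mathcal C\setminus\mathcal R)$. We now work on $\mathcal R$.

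### 4.1. Convergence

For a plane binary tree $\tau$ with $k\ge0$ branchings, let $T_\tau$ be the multilinear map that takes a vector at each leaf and applies $F$ at each branching. We claim that

$$\|T_\tau\|<N^2\quad(k<K),\qquad\|T_\tau\|<N^{-1}\quad(K\le k<2K).\tag{14}$$

Expand $T_\tau$ into $2^k$ terms, with $A$ at the flagged branchings and $G$ at the others. A term with $h=0$ has norm at most $3^k$. Since $|G_r|\le X_r$, a term with $h\ge1$ has norm at most $W(\tau)\le N^{1-\kappa h/2}$. This gives the first bound, and also $\|A\|\le N$.

For the second bound, the terms with $h\ge6/\kappa$ have norm at most $N^{-2}$. Suppose that $h<6/\kappa$. Some path from the root contains at least $\log_2K$ branchings. By (12), it contains $\lceil(2+6/\kappa)/\eta\rceil$ disjoint runs of $n_0$ unflagged branchings. Applying (L3) to each run bounds the term by $CN^hN^{-2-6/\kappa}\le CN^{-2}$. This proves (14).

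In any tree with $k\ge K$, a minimal descendant subtree with at least $K$ branchings has fewer than $2K$. Cut off such subtrees until fewer than $K$ branchings remain. This takes at least $k/(2K)-1$ cuts, so for *every* tree

$$\|T_\tau\|\le N^{3-k/(2K)}.\tag{15}$$

There are at most $4^k$ trees with $k$ branchings. Hence the series

$$L(\zeta)=\sum_\tau\zeta^{k+1}T_\tau(\mathbf 1,\dots,\mathbf 1),\qquad H_a(\zeta)=\sum_\tau\sum_{\text{leaves}}\zeta^k\,\mathbf 1\cdot T_\tau(\mathbf 1,\dots,e_a,\dots,\mathbf 1)$$

converge uniformly for complex $|\zeta|\le1$. Here $\mathbf 1$ is the vector of ones, and the basis vector $e_a$ is placed at the chosen leaf.

The trees with $k>10K$ contribute $O(N^{-1})$ to each entry. Each term with $h=0$ and $1\le k\le10K$ contributes $O(N^{-\eta})$. To see this, sum out the branchings one at a time, beginning with the one farthest from the site whose label is fixed. By (L1), the first gives a factor at most $N^{-\eta}$, and each of the others at most $3$. Therefore

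$$L_a=\zeta+o(1)+O(\hat L_a),\qquad H_a=1+o(1)+O(\hat H_a).\tag{16}$$

Here $\hat L_a$ is the total weight of the labelled diagrams with $h\ge1$, $k\le10K$ and root $a$. The quantity $\hat H_a$ is the same total with a chosen leaf labelled $a$, summed over the choice of leaf. By (13),

$$\sum_a(\hat L_a+\hat H_a)=O(N^{1-\kappa/2}).\tag{17}$$

### 4.2. Rule frequencies

Put $\lambda(\zeta)=N^{-1}\sum_aL_a(\zeta)$ and $z(\zeta)=\zeta-\lambda(\zeta)^2$. Splitting a tree at its root gives $L=\zeta\mathbf 1+F(L,L)$, which is the same as

$$L=z\mathbf 1+M(L,L).\tag{18}$$

By (16) and (17), $\lambda=\zeta+o(1)$ on the unit disc. By Cauchy's estimates, $z=\zeta-\zeta^2+o(1)$ together with two derivatives on $[0,3/4]$. So $z$ increases from $z(0)=0$ to a nondegenerate maximum

$$z_c=\tfrac14+o(1)\qquad\text{at}\qquad\zeta_c=\tfrac12+o(1).$$

Equation (18) has a unique power series solution in $z$ that vanishes at $0$, namely $L_a=\sum_\ell Z_\ell(a)z^\ell$. Our construction continues it analytically along $[0,z_c)$, and $d\lambda/dz$ diverges at $z_c$. Pringsheim's theorem [8, Theorem IV.6] says that a power series with nonnegative coefficients is singular at its radius of convergence. Hence $z_c=e^{-f}$, which proves (a). It also follows that $L_a(\zeta_c)\ge z_c$.

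The finitely many strict inequalities (14) survive a small change of $M$. So does the construction, and it depends analytically on $M$. Marking one branching in the series gives $\partial\lambda/\partial M_{abc}=H_aL_bL_c/N$ at fixed $\zeta$. Since $z'(\zeta_c)=0$, equation (4) becomes

$$N\pi_{abc}=\frac{2\lambda}{z_c}\,H_aM_{abc}L_bL_c,\tag{19}$$

with everything evaluated at $\zeta_c$. Inserting (16), we find

$$|N\pi_{abc}-M_{abc}|\le o(1)M_{abc}+CX_{abc}\big[(1+\hat H_a)(1+\hat L_b)(1+\hat L_c)-1\big].$$

The last term is $C$ times a sum of terms $Y_{abc}(\tau,v)$. Each has at most $30K+1$ branchings, and a flagged branching other than $v$. This proves (b).

For (c), it remains to bound every $H_a$ below by a positive constant. Splitting off the branching next to the chosen leaf gives

$$H_b=1+\sum_{a,c}H_a(F_{abc}+F_{acb})L_c.$$

We have $N^{-1}\sum_aH_a=\lambda'$, and $2\lambda\lambda'=1$ at $\zeta_c$. Hence

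$$H_b=\sum_{a,c}H_a(M_{abc}+M_{acb})L_c.\tag{20}$$

By (19), $H\ge0$. By (16) and (17), $H_a\ge1/2$ outside a set of at most $N^{1-3\eta}$ symbols. Suppose that $H_a\ge s$ outside a set $S$ of at most this size. Then (20), (L1) and (L2) give

$$H_b\ge z_c\,s\,(1-2N^{-\eta})\ge s/5$$

outside a set of at most $|S|N^{-\eta}$ symbols. After $n_0$ repetitions no exceptional symbol remains. ∎

## 5. Typical and rare grammars

### 5.1. The replica-symmetric regime

Let $\Pi$ be the orthogonal projection that subtracts from an array its average over $b,c$. Then

$$Q=N^2\|\Pi(N\pi)\|_2^2,\qquad N^2\,\mathbb E\|\Pi M\|_2^2=N^3(N^2-1)\operatorname{Var}M_r=Q_{RS}.$$

Thus (1) amounts to replacing $N\pi$ by $M$, as in the heuristic argument of [2]. Since $\mathbb E\|M\|_2^2=N^{u-1}\sim Q_{RS}/N^2$, we also have $\mathbb E\|M-\Pi M\|_2^2=o(N^{u-1})$.

Let $u<3/2$. This is the range in which $\sum_rM_r^2$ obeys the law of large numbers [9], and we recall the short argument. For independent centred variables and $1\le p\le2$, the von Bahr–Esseen inequality [10] states that $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$. It gives

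$$\mathbb E\big|N^{1-u}\|M\|_2^2-1\big|^p\le CN^{1+\psi(2p)-p(u-1)}.$$

The exponent vanishes at $p=1$, with derivative $2u-3<0$. Taking $p$ slightly above $1$, we obtain $N^2\|\Pi M\|_2^2/Q_{RS}\to1$ in $L^1$.

If also $\gamma\le1/2$, Proposition 4(b) and Lemma 3(i) give $\mathbb E[\|N\pi-M\|_2^2;\mathcal R]=o(N^{u-1})$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\,|Q/Q_{RS}-1|\,;\mathcal R\big]\to0.\tag{21}$$

Take $\gamma=1/2$, which exceeds $t_*$ by (7). Lemma 1(ii) then gives $\mathbb P(\mathcal R)\to1$, and Theorem 1(a) follows.

For the average, take instead $\gamma=1/p_0$, with $\kappa$ arbitrarily small. By (5) and Lemma 1(i), the complement of $\mathcal R$ contributes $O(N^{4-I+p_0\kappa})$ to $Q_2$. When $u\le4/3$ we have $\gamma\le1/2$, so (21) yields

$$Q_2=(1+o(1))Q_{RS}+O(N^{4-I+p_0\kappa}).\tag{22}$$

For larger $u$, note that $M_r\le Y_r$ for the diagram with a single unflagged branching. Adding this diagram to the family in Proposition 4(b), we have on $\mathcal R$

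$$Q\le CN^2\sum_{(\tau,v)}\|Y(\tau,v)\|_2^2.\tag{23}$$

Lemma 3(ii) then gives $Q_2=O(N^{4-I+p_0\kappa})$ for $4/3\le u<4$.

Finally, the exponents of the two terms in (22) differ, as $\kappa\to0$, by

$$(1+u)-(4-I)=\frac{64x^2-64x+9}{16x}.$$

This has its roots at $x=(4\pm\sqrt7)/8$, and is negative between them. We have proved Theorem 2(a), together with the upper bound and the comparison of exponents in Theorem 2(b).

### 5.2. Phrases

Let $3/2\le u<4$, so that $t_*\ge t_1\ge1/4$. Take any $\gamma\in(t_*,1)$, with $\kappa$ from Lemma 1(ii). By (23) and Lemma 3(iii), $\mathbb E[Q;\mathcal R]=O(N^{2+2\gamma})$, while $\mathbb P(\mathcal R)\to1$. Markov's inequality gives the upper bound in Theorem 1(b).

For the lower bound, choose $k$ with $t_k=t_*$, and let $0<\theta<t_k/k$. We look for a phrase

$$a_0\to a_1b_1,\quad a_1\to a_2b_2,\quad\dots,\quad a_{k-1}\to a_kb_k$$

on $2k+1$ distinct symbols, in which every rule has weight at least $N^\theta$. By (3), a given rule qualifies with a probability $\rho\ge N^{-2-1/k+\varepsilon}$, for some $\varepsilon>0$.

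We use the standard second-moment argument for small subgraphs [11]. The number $J$ of such phrases has a mean of order $N^{2k+1}\rho^k$. Two phrases that share $j\ge1$ rules share at least $2j+1$ symbols, so

$$\frac{\operatorname{Var}J}{(\mathbb EJ)^2}\le C\sum_{j=1}^kN^{-2j-1}\rho^{-j}\le C\sum_{j=1}^kN^{-1+j/k-\varepsilon j}\to0.$$

A phrase therefore exists with probability tending to one.

On $\mathcal R$, Proposition 4 gives $L_a\ge1/5$ for every $a$, and $L_{a_{i-1}}\ge N^\theta L_{a_i}/5$ along the phrase. By part (c), the first rule of the phrase has frequency at least a constant times $N^{k\theta-1}$. By (5), $Q$ is at least a constant times $N^{2+2k\theta}$. Letting $k\theta\uparrow t_*$ proves the limit in Theorem 1(b).

To compare with $Q_{RS}$, first let $3/2<u\le2$. Then $p_k<2$, so (6) gives $2t_k<1+k(u-2)\le u-1$. For $u>2$, (7) gives $2t_k\le u/2<u-1$. The supremum $t_*$ is attained, so $2+2t_*<1+u$ in both cases.

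For Theorem 1(c), write

$$t_{k+1}-t_k=\frac1{\sqrt x}\Big(d_k-2\sqrt x-\frac1{4\sqrt x}\Big).$$

The function $\sqrt{k(2k+1)}$ is strictly concave, so $d_k$ decreases strictly to $\sqrt2$. The function $2\sqrt x+1/(4\sqrt x)$ equals $\sqrt2$ at $x=1/8$, and has positive derivative beyond. Hence $t_{k+1}-t_k$ has exactly one zero in $x>1/8$. This zero is simple and equals $x_k$, and the difference is positive to its left and negative to its right. Theorem 1 is proved. ∎

### 5.3. Recursive rules

It remains to bound $Q_2$ from below. We now allow any $u>0$, and put

$$\varphi=0\quad(u<4),\qquad\varphi=2\sqrt u-2-u/2\quad(u\ge4).$$

For every $\varepsilon>0$, with probability tending to one,

$$f(M)\le(\varphi+\varepsilon)\log N.\tag{24}$$

For $u<4$ this follows from Proposition 4(a). For $u\ge4$, take $0<s<2/\sqrt u\le1$. The weights $M'_r=N^{-\psi(s)}M_r^s$ form the same model with parameter $s^2u<4$. Since the $s$-th power of a sum is at most the sum of the $s$-th powers,

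$$sf(M)\le\psi(s)\log N+f(M').$$

Now $f(M')\to\log4$ in probability, and $\psi(s)/s\to\varphi$ as $s\uparrow2/\sqrt u$. This proves (24).

Fix a recursive rule $r=(a,a,b)$. Repeating it gives $Z_\ell(a)\ge M_r^{\ell-1}$, so $f(M)\ge\log M_r$. Let $\tilde M$ be the grammar in which $M_r$ is replaced by an independent copy. With probability at least $1/2$ for large $N$, $\tilde M$ satisfies (24) and $\tilde M_r\ge N^{-3-u/2}$. This event is independent of $M_r$.

Suppose that it occurs, and that $M_r\ge N^{\varphi+2\varepsilon}$. Then $f(M)>f(\tilde M)$, and so $M_r>\tilde M_r$. By (4) and convexity,

$$\pi_r\ge\frac{f(M)-f(\tilde M)}{\log M_r-\log\tilde M_r}\ge\frac{\log M_r-(\varphi+\varepsilon)\log N}{\log M_r+(3+u/2)\log N}\ge\frac{\varepsilon}{\varphi+2\varepsilon+3+u/2}.$$

This one rule therefore takes a fixed positive fraction of all branchings. Summing (5) over the $N^2$ rules of this form, we find

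$$Q_2\ge c_\varepsilon N^6\,\mathbb P(M_r\ge N^{\varphi+2\varepsilon})$$

for some $c_\varepsilon>0$. By (3), the probability is $N^{-2-I-O(\varepsilon)+o(1)}$ for $u<4$, and $N^{-2-O(\varepsilon)+o(1)}$ for $u\ge4$. Letting $\varepsilon\to0$, and recalling that $Q\le N^4$, completes the proof of Theorem 2. ∎

## 6. Conclusion

For long sentences in the weighted RLM with a normalized surface, formula (1) holds on average above $x=(4+\sqrt7)/8$, and for a typical grammar above $x=1/3$. Neither threshold can be lowered. The average fails first because of recursion: the rule $a\to ab$ can feed itself, and takes a positive share of the text once its weight exceeds that of a typical row of $M$ by any power of $N$.

For every $x>1/8$, the growth rate $f$ tends in probability to $\log4$, its value when all weights are replaced by their mean. Both thresholds, and all the kinks $x_k$, are therefore invisible in the limiting free energy. A departure from (1) does not by itself signal freezing. Instead, the freezing point $x=1/8$ of [5, 6] is approached through infinitely many transitions, at each of which the optimal phrase gains one rule.

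We have not determined the typical exponent for $x\le1/8$. Nor do the proofs cover normalized deep weights, or texts whose mean sentence length stays bounded. It would be interesting to know which parts of the cascade survive in those settings.

## Appendix A. Light rules

We prove (L1)–(L3) for $4\eta<\min(\delta/3,I/2)$. The union bounds are of the kind used to establish discrepancy properties of sparse random graphs [12].

The $B_r$ are independent and lie in $[0,N^{-\delta}]$, with $0\le N^{-2}-\mathbb EB_r\le N^{-2-I/2}$. If $U$ is a sum of distinct $B_r$ with $\mathbb EU\le\mu$, Bernstein's inequality gives

$$\mathbb P(|U-\mathbb EU|>t\mu)\le2\exp(-t^2\mu N^\delta/3),\qquad0<t\le1.\tag{A.1}$$

For (L1), apply this to each of the $3N$ sums, with $\mu=1$ and $t=N^{-\eta}/2$.

For (L2), fix $S$ of size $s\ge1$. The sums for different $a$ are independent, and each has mean at most $N^{-3\eta}$. By (A.1) with $\mu=N^{-\eta}/2$ and $t=1$, each exceeds $N^{-\eta}$ with probability at most $2e^{-N^{\delta-\eta}/6}$. Put $n=\lfloor sN^{-\eta}\rfloor+1$, so that $s\le nN^\eta$. The probability that some $S$ of size $s$ has $n$ such symbols is at most

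$$N^s\big(2Ne^{-N^{\delta-\eta}/6}\big)^n\le\big(2N^{1+N^\eta}e^{-N^{\delta-\eta}/6}\big)^n.$$

Since $\delta>2\eta$, the sum over $s$ and over index positions is smaller than every power of $N$.

For (L3), apply (A.1) with $\mu=N$ and $t=N^{-\delta/3}$ to all $8^N$ product sets $S_1\times S_2\times S_3$. Except with probability $2\cdot8^Ne^{-N^{1+\delta/3}/3}$, the sum of $G$ over each of them is at most $N^{1-\delta/3}+N^{1-I/2}$ in modulus. A trilinear form on the cube $[-1,1]^N$ is maximized at sign vectors, and a sign vector is a difference of two indicators. Hence

$$\sum_a|G(y,w)_a|\le8\big(N^{1-\delta/3}+N^{1-I/2}\big)\le N^{1-4\eta}\qquad\text{whenever }\|y\|_\infty,\|w\|_\infty\le1.$$

Let $y_i$ be the image of a vector of norm at most one under the first $i$ maps in (L3). By (L1), $\|y_i\|_\infty\le3^i$. We show by induction that $|y_i|\le C_iN^{-\eta}$ outside a set $S_i$ of at most $N^{1-(i+2)\eta}$ symbols.

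The last display gives the case $i=1$. For the next step, let $S_{i+1}$ be the exceptional set that (L2) assigns to $S_i$. Using $|G_r|\le B_r+N^{-2}$, we find outside $S_{i+1}$ that

$$|y_{i+1}|\le3C_iN^{-\eta}+3^i\big(N^{-\eta}+|S_i|/N\big)\le C_{i+1}N^{-\eta}.$$

The set $S_{n_0}$ is empty, which proves (L3). ∎
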